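# How Many Possible Events Make Causal Compatibility Hard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fraser's possible worlds framework tests a causal hypothesis with latent variables by a search whose size depends on the number of possible events. This paper determines, assuming P ≠ NP, for which numbers of events a polynomial-time test exists, when the causal structure is part of the input and compatibility is exact. The possibilistic problem is solvable in polynomial time for four events, is coNP-hard for five, and is NEXP-complete for six. The probabilistic problem is solvable in polynomial time for two events, is NP-hard for three, and is NEXP-complete for five. The lower bounds hold for binary visible variables with at most one visible parent each. For three events we give a closed-form possibilistic criterion.

## 1 Introduction

A causal hypothesis can be refuted by the events that never happen. If two events are possible, then independent latent variables can mix the values responsible for them, and the mixture may produce an event that is impossible. Arguments of this kind need only the support of the observed distribution.

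Fraser [7] turned this observation into an algorithm. Given $W$ possible events and $L$ latent variables, it searches for a consistent assignment of events to $W^L$ possible worlds. He also gave a converging hierarchy of probabilistic tests, as an alternative to the inflation technique [11, 19]. Tests on supports have since become a tool for classifying causal structures [2, 10]. Small supports are already informative: four of Fraser's five examples have at most three events, including the one that answered a question of Evans [4].

Fraser suggested that the cost of deciding compatibility might be intrinsic. Related problems are known to be hard. Membership in correlation polytopes is NP-complete [13], as is the existence of possibilistic local hidden-variable models [1], but those reductions use growing tables of observations. Hardness for exponential-time classes is known for probabilistic and causal languages with summation [3, 20], where the input is a formula describing an unknown distribution. The closest precedent in spirit is Willard's theorem that primitive positive definability is coNEXP-complete over a domain of fixed size [18]. We know of no published lower bound for causal compatibility with a bounded number of events.

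This paper proves the following.

| Events, at most | Possibilistic problem | Probabilistic problem |
|---|---|---|
| 2 | in P | in P |
| 3 | in P | NP-hard |
| 4 | in P | PP-hard |
| 5 | coNP-hard | NEXP-complete |
| 6 or more | NEXP-complete | NEXP-complete |

Thus Fraser's search can be replaced by a polynomial-time algorithm up to four events, and no further unless P = NP. At six events the obstruction is unconditional. These are worst-case statements about growing causal structures. The hard probabilistic instances contain exponentially small probabilities, so they concern exact compatibility only.

Section 2 reviews the two problems, and Section 3 restates them as coloring problems. Sections 4 and 5 establish the two columns of the table, and Section 6 concludes. Appendix A contains the algorithm for four events.

## 2 A Review of Compatibility and Complexity

### 2.1 Causal Compatibility

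A **causal structure** is a directed acyclic graph on visible variables $\mathcal V$ and latent variables $\mathcal L$, with $L=|\mathcal L|$. We write $\mathtt{vpa}(v)$ and $\mathtt{lpa}(v)$ for the visible and latent parents of $v$. Latent variables have no parents, and each visible variable has a latent parent.

In a **functional causal model**, the latent variables are independent and take values in finite sets $\Omega_\ell$. Each visible variable $v$ is a function $f_v$ of its parents. For finite visible alphabets these conventions lose no generality; see [4, 15] and [7, Appendices A and B]. We always delete latent values of probability zero. A **world** is an element of $\prod_\ell\Omega_\ell$.

**Definition 1.** An instance consists of a causal structure and a list of $W$ distinct valuations of $\mathcal V$, called **events**. The **possibilistic problem** asks whether some model has exactly this support. In the **probabilistic problem** the events come with positive rational probabilities, written in binary, which the model must reproduce.

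### 2.2 Computational Problems

Hardness refers to polynomial-time many-one reductions. A CNF formula is **monotone** if each clause has only positive or only negative literals. Any CNF can be made monotone without changing its number of solutions. For each variable $z$, replace $\neg z$ by a new variable $\bar z$, and add the clauses $z\vee\bar z$ and $\neg z\vee\neg\bar z$. No solution of the resulting formula is constant. In particular, monotone satisfiability is NP-complete.

We use three further results.

- Deciding whether a Boolean circuit accepts at least $N$ inputs is PP-complete [8].
- The problem **DQBF** is NEXP-complete [12]. Its input is a circuit $\varphi(x,y_1,\dots,y_m)$ with $x\in\{0,1\}^X$, and sets $D_1,\dots,D_m\subseteq X$. It asks for Boolean functions $y_j(x)$, each depending only on the coordinates in $D_j$, such that $\varphi(x,y(x))=1$ for all $x$.
- Feasibility over the reals of $s$ integer polynomial equations and inequalities, of degree at most $d$ in $n$ variables, is decidable in time $(sd)^{O(n)}$ times a polynomial in the bit length of the coefficients [14].

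## 3 The Colored Worlds Framework

A possible worlds diagram records the event produced in each world. We regard that event as the color of the world. Cross-world consistency then takes a single form.

**Definition 2.** A **system** consists of a set of colors, a set $\mathcal L$ of latent variables, and a list of **rules** $(c,c';S)$, where $c\ne c'$ are colors and $\emptyset\ne S\subseteq\mathcal L$. A **coloring** chooses finite sets $\Omega_\ell$ and a color $F(\lambda)$ for each world, so that for every rule,

$$\text{no world of color }c\text{ agrees on }S\text{ with a world of color }c'.$$

It is **full** if every color occurs. It **realizes** a distribution on colors if $F$ has that distribution for some independent latent variables.

**Lemma 1.** *Instances with $W$ events can be converted in polynomial time into systems with $W$ colors, and conversely when $W\ge3$. Possibilistic compatibility corresponds to the existence of a full coloring, and probabilistic compatibility to realizability. The converse produces binary visible variables with at most one visible parent each.*

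*Proof.* Let $x^1,\dots,x^W$ be the events. Include the rule $(c,c';\mathtt{lpa}(v))$ whenever $x^c$ and $x^{c'}$ agree on $\mathtt{vpa}(v)$ and differ at $v$. A model supported on these events obeys the rules, because $f_v$ is a function. Given a coloring $F$, set

$$f_v\big(x^{F(\lambda)}_{\mathtt{vpa}(v)},\lambda_{\mathtt{lpa}(v)}\big)=x_v^{F(\lambda)},$$

and extend $f_v$ arbitrarily. The rules say exactly that this is well defined. By induction along the graph, the world $\lambda$ produces $x^{F(\lambda)}$.

Conversely, start from a system. For each pair of colors, introduce a visible variable $e_{cc'}$ with parent set $\mathcal L$, equal to 1 exactly in events $c$ and $c'$. For each rule $(c,c';S)$, introduce a visible variable with parents $S\cup\{e_{cc'}\}$, equal to 1 exactly in event $c$. The events are distinct because $W\ge3$. Applied to this instance, the first construction returns the given rules, together with vacuous rules having $S=\mathcal L$. ∎

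The next lemma combines the reductions of latent cardinality in [7, 15].

**Lemma 2.** *Both problems belong to NEXP.*

*Proof.* In a full coloring, keep only the latent values used by one chosen world of each color. This leaves at most $W^L$ worlds, whose colors can be guessed and checked.

In the probabilistic problem, the distribution of $F$ is a mixture of its conditional distributions given $\lambda_\ell$. Applying Carathéodory's theorem to each $\ell$ in turn again leaves at most $W$ values per latent variable. After the coloring is guessed, the latent probabilities must satisfy $O(WL)$ polynomial conditions of degree at most $L$ in at most $WL$ variables. These are decidable in exponential time. ∎

Let $K_{cc'}$ be the intersection of the sets $S$ over all rules for the pair $\{c,c'\}$, with $K_{cc'}=\mathcal L$ if there are none. We will repeatedly use the following fact:

$$\text{changing only }\lambda_\ell\text{ can turn color }c\text{ into }c'\text{ only if }\ell\in K_{cc'}.\tag{1}$$

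## 4 The Possibilistic Threshold

### 4.1 Two and Three Events

**Theorem 3.** *A system with two colors has a full coloring if and only if $K_{12}\ne\emptyset$. In that case every distribution on the two colors is realizable.*

*A system with three colors has a full coloring if and only if, for some ordering $(i,j,k)$ of the colors, the set $N=K_{ik}\cap K_{jk}$ is nonempty and one of the following holds:*

*(a) $K_{ij}\ne\emptyset$;*

*(b) $N$ meets $S$ for every rule $(i,j;S)$.*

The first statement is a version of the common-ancestor condition for perfect correlation [17]. The last step of the proof is the known triangle obstruction; see [19] and [7, Section 4.4].

*Proof.* For two colors, necessity follows from (1). For sufficiency, let one member of $K_{12}$ choose the color.

Now take three colors. Under (a), let a bit held by a member of $N$ decide whether the color is $k$. If it is not, let an independent bit held by a member of $K_{ij}$ choose between $i$ and $j$. Under (b), give the members of $N$ values in $\{i,j,k\}$. Use color $i$ if all equal $i$, color $j$ if all equal $j$, and color $k$ otherwise. Both constructions obey the rules.

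Conversely, take a full coloring and a world $\lambda^c$ of each color $c$. By (1), whether a world has color $i$ depends only on $K_{ij}\cup K_{ik}$.

Suppose that some $K_{ij}$ is empty. Overwriting $\lambda^j$ by $\lambda^i$ on $K_{ik}$ gives color $i$. Overwriting it only on $K_{ik}\setminus K_{jk}$ leaves color $j$. These two worlds differ only on $N$, so $N$ is nonempty and (b) holds.

Suppose that all three sets are nonempty. If two intersect, then (a) holds. Otherwise, form a world equal to $\lambda^1$ on $K_{12}$, to $\lambda^2$ on $K_{23}$, and to $\lambda^3$ on $K_{13}$. By cyclic symmetry, assume it has color 1. Overwriting it by $\lambda^3$ on $K_{23}$ preserves color 1. But the result agrees with $\lambda^3$ on $K_{13}\cup K_{23}$, so it has color 3, a contradiction. ∎

**Example 1.** The Evans structure of [7, Section 4.5] has edges $a\to b\to c\to d$ and latent variables $\mu\to a,c$, $\nu\to b,d$ and $\rho\to a,d$. Fraser's events are $000y$, $1010$ and $0111$, with $y$ arbitrary. Lemma 1 gives $K_{12}=\{\mu\}$, $K_{13}=\{\nu\}$ and $K_{23}=\{\rho\}$. These sets are disjoint, so the support is incompatible, for the same reason as in the triangle.

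### 4.2 Four Events

**Theorem 4.** *The possibilistic problem with at most four events is solvable in polynomial time.*

*Proof.* Theorem 3 covers two and three events, and one event is always compatible. The case of four is proved in Appendix A. ∎

### 4.3 Five Events

Our lower bounds use two **anchor** colors $\bot$ and $\top$, with the rules $(\bot,\top;\{\ell\})$ for every $\ell$.

In a full coloring, choose one world of each anchor color. They differ in every coordinate, so we may name their values 0 and 1 respectively. Restrict the coloring to the cube $\{0,1\}^{\mathcal L}$. Every other world of the cube agrees somewhere with each of the two corners, and so has neither anchor color.

On this cube, a rule $(\bot,c;S)$ says exactly that $c$ is **banned** from worlds that are 0 throughout $S$. A rule $(\top,c;S)$ bans $c$ from worlds that are 1 throughout $S$. When we construct colorings of the cube, the two corners always receive the anchor colors, overriding any other instruction.

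**Theorem 5.** *The possibilistic problem with five events is coNP-hard.*

*Proof.* Take a monotone formula on variables $X$. After repeating clauses, assume it has positive clauses $C_1,\dots,C_m$ and negative clauses $C'_1,\dots,C'_m$, with $m\ge1$.

The latent variables are $X$, $I=\{i_0,\dots,i_m\}$ and $J=\{j_0,\dots,j_m\}$. Write a world of the cube as $(x,\alpha,\beta)$, where $\alpha\subseteq I$ and $\beta\subseteq J$ list the coordinates equal to 1. Use the anchors and three colors $\mathsf p,\mathsf q,\mathsf r$, with rules

$$(\mathsf p,\mathsf q;X\cup I),\qquad(\mathsf p,\mathsf r;X\cup J).\tag{2}$$

Add the following bans for $1\le t\le m$, using one rule per literal where a clause is involved.

1. Ban $\mathsf q$ where $i_0\in\alpha$ and $j_0\in\beta$. Ban $\mathsf r$ where $\alpha\subseteq\{i_0\}$ and $\beta\subseteq\{j_0\}$.
2. Ban $\mathsf q$ where $i_t\in\alpha$, $j_{t-1}\in\beta$ and $x$ satisfies $C_t$.
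3. Ban $\mathsf r$ where $\alpha\subseteq\{i_t\}$, $\beta\subseteq\{j_t\}$ and $x$ satisfies $C'_t$.
4. Ban $\mathsf p$ where $j_m\in\beta$.

Suppose $x$ satisfies the formula and a full coloring exists. By item 1, $(x,\{i_0\},\{j_0\})$ has color $\mathsf p$. If $(x,\{i_{t-1}\},\{j_{t-1}\})$ has color $\mathsf p$, then so does $(x,\{i_t\},\{j_{t-1}\})$, by (2) and item 2. Then so does $(x,\{i_t\},\{j_t\})$, by (2) and item 3. At $t=m$ this contradicts item 4.

Suppose instead that the formula is unsatisfiable. For each $x$, follow the list $i_0,j_0,i_1,j_1,\dots$ as far as possible, where for $t\ge1$ reaching $i_t$ requires $C_t$ and reaching $j_t$ requires $C'_t$. The set $Z_x$ of entries reached omits $j_m$. Consider the conditions

$$A:\ \alpha\cap Z_x\ne\emptyset,\qquad B:\ \beta\subseteq Z_x.$$

Use $\mathsf p$ if both hold, $\mathsf q$ if only $B$ holds, and $\mathsf r$ if only $A$ holds. If neither holds, use an unbanned color among $\mathsf q,\mathsf r$. One exists, since both are banned only at $(x,\{i_0\},\{j_0\})$, where $A$ and $B$ hold.

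The rules (2) hold because $\mathsf q$ implies that $A$ fails and $\mathsf r$ implies that $B$ fails. Wherever $\mathsf q$ is banned, $B$ implies $A$. Wherever $\mathsf r$ is banned, $A$ implies $B$. Wherever $\mathsf p$ is banned, $B$ fails. Hence all bans are respected. Finally, the three colors occur at $(x,\{i_0\},\{j_0\})$, $(x,\emptyset,\{j_0\})$ and $(x,\{i_0\},\{j_m\})$. ∎

### 4.4 Six Events

With one more color, the worlds can store and check exponentially long truth tables.

**Theorem 6.** *For every $W\ge6$, the possibilistic problem with at most $W$ events is NEXP-complete.*

*Proof.* Membership is Lemma 2. We reduce from DQBF.

*Wires and tests.* A **wire** is an unknown function $\{0,1\}^X\to\{0,1\}$. Two wires are required to be the constants 0 and 1. For each $z\in X$, an input wire is required to equal $x_z$. A **test** $(w_1,w_2,w_3,w_4;D)$ demands that

$$w_1(x)=w_2(x)\quad\text{or}\quad w_3(x')=w_4(x')\qquad\text{whenever }x_D=x'_D.$$

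The test $(y_j,0,y_j,1;D_j)$ says that $y_j$ depends only on $D_j$. The tests $(s,0,w,w';X)$ and $(s,1,w,w'';X)$ say that $w=w'$ where $s=1$ and $w=w''$ where $s=0$. Such selection gates, with constants, express every circuit. The test $(w,1,w,1;X)$ forces an output wire to equal 1. It therefore suffices to encode a list of tests.

*The system.* Create a **cell** for each wire. For the $k$-th test, create four buffer cells $b_{k1},\dots,b_{k4}$ and a gate cell $g_k$. **Link** $b_{ki}$ to the $i$-th wire of that test and to $g_k$.

The latent variables are the data $X$, a set $\mathcal A$ containing one variable per cell, and a set $\mathcal U$ containing one switch $u_k$ per test. The **address** of a world of the cube is the set of members of $\mathcal A$ equal to 1. The world is **at cell** $a$ if its address is $\{a\}$.

The colors are the two anchors, two values $\mathsf0,\mathsf1$, and two blanks $\mathsf{lo},\mathsf{hi}$. A **lower ban** at $a$ uses $\bot$ and covers all addresses contained in $\{a\}$. An **upper ban** uses $\top$ and covers all addresses containing $a$. By enlarging $S$, a lower ban can be restricted to worlds where one further coordinate is 0, and an upper ban to worlds where one is 1. Impose these bans.

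| Cell | Lower ban | Upper ban |
|---|---|---|
| every wire | $\mathsf{hi}$ | $\mathsf{lo}$ |
| input wire $z$, in addition | $\mathsf1$ when $x_z=0$ | $\mathsf0$ when $x_z=1$ |
| constant wire, in addition | none | the wrong value |
| $b_{k1},b_{k2}$ | $\mathsf{hi}$ when $u_k=0$ | $\mathsf{lo}$ |
| $b_{k3},b_{k4}$ | $\mathsf{hi}$ | $\mathsf{lo}$ when $u_k=1$ |
| $g_k$ | $\mathsf{hi}$ when $u_k=0$ | $\mathsf{lo}$ when $u_k=1$ |

The remaining rules are

$$(\mathsf0,\mathsf1;\ \mathcal A\cup X),\tag{3}$$

$$(\mathsf0,\mathsf1;\ \mathcal L\setminus\{a,a'\})\quad\text{for linked cells }a,a',\tag{4}$$

$$(\mathsf{lo},\mathsf{hi};\ \mathcal A\cup D\cup(\mathcal U\setminus\{u_k\}))\quad\text{for the }k\text{-th test, with set }D.\tag{5}$$

*A full coloring solves the tests.* Restrict to the cube. At a wire cell both blanks are banned, and by (3) the value does not depend on the switches. It therefore defines a function $w(x)$. The bans make the input and constant wires correct.

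Suppose the $k$-th test fails at $x,x'$. Take data $x$ and set all switches to 0. Both blanks are banned at $b_{k1}$ and $b_{k2}$. By (4), these cells carry the different values $w_1(x)$ and $w_2(x)$, so $g_k$ can carry neither value. Since $\mathsf{hi}$ is banned there, its color is $\mathsf{lo}$.

Now take data $x'$ and set only $u_k$ to 1. The same argument with $b_{k3}$ and $b_{k4}$ gives $g_k$ the color $\mathsf{hi}$. These two worlds violate (5).

*A solution of the tests gives a full coloring.* Color the empty address $\mathsf{lo}$ and all addresses of size at least two $\mathsf{hi}$. Color the cells as follows.

- A wire carries its value $w(x)$.
- Each of $b_{k1},b_{k2}$ carries the value of its wire when $u_k=0$, and $\mathsf{hi}$ when $u_k=1$.
- Each of $b_{k3},b_{k4}$ carries $\mathsf{lo}$ when $u_k=0$, and the value of its wire when $u_k=1$.
- For $g_k$, divide the data into classes according to $x_D$. On a class where $w_1=w_2$ throughout, color $g_k$ like $b_{k1}$. On any other class the test gives $w_3=w_4$ throughout, and we color $g_k$ like $b_{k3}$.

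The bans hold at cells by inspection. They hold at other addresses because no lower ban concerns $\mathsf{lo}$ and no upper ban concerns $\mathsf{hi}$. Rule (3) holds because, for fixed data, each cell uses at most one value.

A violation of (4) would need two different worlds at cells that agree outside $\{a,a'\}$. They would be at $a$ and $a'$, with the same data and switches. But linked cells agree whenever both carry values.

For (5), the only addresses that can use both blanks are those of gates. At $g_j$ with $j\ne k$, the two blanks require different values of $u_j$. At $g_k$, they require different values of $x_D$. Hence (5) holds, and all six colors occur. ∎

Consequently, neither compatibility nor incompatibility of six events always has a polynomial-size certificate checkable in polynomial time. If the problem were in NP or coNP, then NEXP would equal EXP, be closed under complement, and equal NP. This contradicts the nondeterministic time hierarchy theorem [16].

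## 5 The Probabilistic Threshold

Theorem 3 solves the probabilistic problem for two events. Beyond two, extremal probabilities impose structure that a support does not. We use an elementary equality case, in the spirit of Finner's inequality [6].

**Lemma 7.** *Let $\mathcal L$ be partitioned into $n$ blocks, with a rule $(\bot,\top;S)$ for each block $S$. Suppose a coloring gives $\bot$ and $\top$ probability $2^{-n}$ each. Then each block determines a fair bit. A world has color $\bot$ exactly when all bits are 0, and color $\top$ exactly when all are 1.*

*Proof.* Let $A_i$ and $B_i$ be the projections of the two color classes onto block $i$. They are disjoint, so

$$4^{-n}\le\prod_i\mathtt P(A_i)\mathtt P(B_i)\le4^{-n}.$$

Thus every $A_i$ and $B_i$ has probability $1/2$. Since all worlds have positive probability, $A_i$ and $B_i$ are complementary, and the color classes equal $\prod A_i$ and $\prod B_i$. ∎

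### 5.1 Three Events

**Theorem 8.** *The probabilistic problem with three events is NP-hard.*

*Proof.* Take a CNF with nonempty clauses on $z_1,\dots,z_n$, where $n\ge2$. The latent variables are its $2n$ literals. Impose $(\bot,\top;S)$ for each block $S=\{z_i,\neg z_i\}$ and for each clause $S$. Give $\bot$ and $\top$ probability $2^{-n}$ each. A third color, which appears in no rule, takes the remainder.

Given a satisfying assignment, let its $n$ true literals be fair bits and the other literals be constants. Use $\bot$ if all bits are 0, $\top$ if all are 1, and the third color otherwise. Every rule contains a true literal, so this is a coloring with the required distribution.

Conversely, apply Lemma 7. The bit of each block is nonconstant, so somewhere it changes when a single latent variable changes. Choosing such a change in every block gives a $\bot$-world and a $\top$-world that differ in exactly one literal per block. These literals meet every clause, and so form a satisfying assignment. ∎

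### 5.2 Four and Five Events

**Theorem 9.** *The probabilistic problem with four events is PP-hard. For every $W\ge5$, the probabilistic problem with at most $W$ events is NEXP-complete.*

*Proof.* Membership is Lemma 2.

*Confining colors by circuits.* Suppose that for some colors $c$ we are given circuits accepting disjoint sets $R_c\subseteq\{0,1\}^Y$, and positive integers $N_c$ with sum at most $2^{|Y|}$. Take as latent variables the inputs, the gates of all circuits, and a negated copy of each. By Section 2.2, a monotone CNF $\Phi_c$ expresses that all these variables are evaluated correctly and that circuit $c$ accepts. Its solutions are nonconstant and correspond bijectively to $R_c$.

Impose the anchor rules $(\bot,\top;\{\ell\})$. For each clause of $\Phi_c$ with variable set $S$, impose $(\bot,c;S)$ if it is positive and $(\top,c;S)$ if it is negative. Give each anchor probability $2^{-L}$ and each $c$ probability $N_c2^{-L}$. One further color, in no rule, takes the positive remainder.

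In any realization, Lemma 7 assigns a fair bit to each latent variable. A world whose bits are 0 throughout $S$ agrees on $S$ with a $\bot$-world, and likewise for 1 and $\top$. Hence the bits of every world of color $c$ satisfy $\Phi_c$. Conversely, giving color $c$ to any $N_c$ solutions of $\Phi_c$ yields a realization on the uniform cube.

With one circuit there are four colors, and the distribution is realizable exactly when $|R_c|\ge N_c$. This proves PP-hardness.

*From DQBF to a rectangle.* This step combines the consistency graph of [5] with the standard reduction from cliques to complete bipartite subgraphs [9]. Assume $m\ge1$. Let $U$ be the set of all pairs $(x,y)$, and put $V=U^2$ and $k=2^{|X|}$. Call $((x,y),(x',y'))\in V$ **good** if both entries satisfy $\varphi$, and $y_j=y'_j$ whenever $x_{D_j}=x'_{D_j}$.

The DQBF instance is true exactly when some $Z\subseteq U$ of size $k$ has all pairs in $Z^2$ good. Indeed, distinct members of such a set have distinct $x$, so it is the graph of a solution. Define

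$$R=\{(u,e)\in U\times V:\ e\text{ is good and }u\text{ is not an entry of }e\},$$

and put $k_1=|U|-k$ and $k_2=k^2$. The instance is then true exactly when

$$A\times B\subseteq R\quad\text{for some }A,B\text{ with }|A|\ge k_1,\ |B|\ge k_2.\tag{6}$$

In one direction take $A=U\setminus Z$ and $B=Z^2$. In the other, $B\subseteq(U\setminus A)^2$, and the sizes force equality.

*From the rectangle to five colors.* Encode the rows $U\sqcup[k_1]$ and the columns $V\sqcup[k_2]$ in binary, on disjoint sets of inputs $Y_{\rm row}$ and $Y_{\rm col}$. Apply the construction above to two colors $\mathsf1,\mathsf0$, with

$$R_{\mathsf1}=R,\qquad N_{\mathsf1}=k_1k_2,$$

$$R_{\mathsf0}=(U\times[k_2])\cup([k_1]\times V),\qquad N_{\mathsf0}=k_2(|U|-k_1)+k_1(|V|-k_2).$$

Both sets have circuits of polynomial size. Add the rules $(\mathsf0,\mathsf1;Y_{\rm row})$ and $(\mathsf0,\mathsf1;Y_{\rm col})$.

If (6) holds, take $|A|=k_1$ and $|B|=k_2$. Give color $\mathsf1$ to $A\times B$, and color $\mathsf0$ to $(U\setminus A)\times[k_2]$ and $[k_1]\times(V\setminus B)$. The counts are correct, and the two colors share no row or column.

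Conversely, take any realization. For $u\in U$, let $a_u$ be the probability that the row variables lie in the projection of color $\mathsf1$, given that their bits encode $u$. Define $b_e$ likewise for columns $e\in V$. Put $a=\sum_u a_u$ and $b=\sum_e b_e$.

Each bit string has probability $2^{-L}$, and the latent variables remain independent given their bits. A world of color $\mathsf0$ lies outside both projections. Therefore

$$k_1k_2\le\sum_{(u,e)\in R}a_ub_e\le ab,\qquad N_{\mathsf0}\le k_2(|U|-a)+k_1(|V|-b).$$

The last inequality says $a/k_1+b/k_2\le2$, which implies $ab\le k_1k_2$. Equality thus holds throughout: $a=k_1$, $b=k_2$, and $a_ub_e=0$ outside $R$. The sets $\{u:a_u>0\}$ and $\{e:b_e>0\}$ satisfy (6). ∎

## 6 Conclusion

Unless P = NP, efficient exact tests for arbitrary causal structures extend to precisely four events in the possibilistic problem and two events in the probabilistic problem. With six and five events respectively, each problem is already as hard as with an unrestricted list. This confirms Fraser's suggestion that the difficulty belongs to the problem itself.

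We have not determined the exact complexity classes of the intermediate cases: five events possibilistically, and three or four probabilistically. Nor have we treated approximate compatibility, or tried to lower the large exponent of the four-event algorithm.

## Appendix A: Proof of Theorem 4

We show that the latent variables can be arranged in boundedly many groups, with the coloring in one of two normal forms. The groups are then found by successive deletion.

### A.1 Two Normal Forms

A **layout** consists of **groups** $g$, each with a nonempty set of members $G_g\subseteq\mathcal L$ and an alphabet of size at most four. A world assigns a letter to each pair $(g,\ell)$ with $\ell\in G_g$. The value of $\ell$ is the tuple of its letters, so groups may overlap.

A world is **mixed** in $g$ if its letters in $g$ are not all equal. It is **pure** if it is mixed in no group. Its **state** records, for each group, either the common letter or the word "mixed".

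The nonconstant words of a fixed length at least three are connected under single-letter changes. Indeed, one can first make the word nonconstant outside its first position, and then set its first two letters to prescribed distinct letters. The other positions are then free.

**Lemma 10.** *Suppose a system with four colors has a full coloring. After renaming colors, it has one on a layout whose number of groups is bounded by an absolute constant, in one of the following forms.*

***Form I.*** *Each group lies inside $K=K_{34}$ or is disjoint from it. All four colors occur on pure worlds. Every impure world has color 3 or 4, determined by its restriction to $K$.*

***Form II.*** *The color is a function of the state. For each $c\in\{1,2,3\}$ there is at most one distinguished group $Q_c$, these groups are distinct, and:*

*(a) every other group with more than one member lies in $K_{c4}$;*

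*(b) a world of color $c$ is mixed in no other group;*

*(c) if $y$ has color $c$ and is mixed in $Q_c$, and $y'$ has color $c'\notin\{c,4\}$, then replacing the letters of $y$ in $Q_c$ by those of $y'$ gives color $c$ or $c'$.*

*Proof.* Take a full coloring that minimizes $\sum_\ell|\Omega_\ell|$, and ignore latent variables with only one value. Deleting any value of a remaining variable must lose a color. Thus each value has a color that occurs only with that value; say that the color is **pinned** there.

Name each value by its set of pinned colors. Group the variables that have the same collection of names. There are boundedly many groups, and each pins at least two colors. A world mixed in a group cannot have a color pinned in that group.

Some world is mixed in every group of size at least two. Call its color 4. Each such group then pins two or three of the colors 1, 2, 3. If it pins exactly two, they are pinned at different letters, and we call the third its **spare** color. Each color is spare for at most one group. Fix a world $\lambda^c$ of each color $c$.

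*Case I: impure worlds use at most one color besides 4.* Name the colors so that impure worlds use only 3 and 4. Subdivide the groups so that each lies inside or outside $K$ and every $\lambda^c$ is pure. Then split groups of size two into singletons. Subdivision preserves purity, so impure worlds still have color 3 or 4.

Two impure worlds with the same restriction to $K$ are connected through impure worlds by single changes outside $K$. This is immediate if the restriction is mixed. Otherwise, if they are mixed in the same group, use the connectivity of nonconstant words. If they are mixed in different groups, change a mixed group of the first world last. By (1), the two worlds have the same color. This is Form I.

*Case II: impure worlds use at least two of the colors 1, 2, 3.* We first show that

$$G_h\subseteq K_{c4}\quad\text{whenever }|G_h|\ge2\text{ and }h\text{ pins }c.\tag{7}$$

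By (1), it suffices to find a world of color $c$ that turns into color 4 when any one member of $h$ changes. If all worlds mixed in $h$ have color 4, any world of color $c$ will do.

Otherwise $h$ has a spare color, say 3. Some impure world has color 1 or 2, say 2. It is mixed in a group $h'$ that pins exactly 1 and 3. This world serves for $c=2$, and any world of color 1 serves for $c=1$. In both cases the letters in $h'$ exclude color 3. This proves (7).

If a group has spare color $c$, separate its part outside $K_{c4}$. Call this part $Q_c$ if it has at least three members, and otherwise split it into singletons. Subdivide all undistinguished groups so that no $\lambda^c$ is mixed in them. Now (a) follows from (7).

For $c=1,2,3$, recolor with 4 every world of color $c$ that is mixed in a group other than $Q_c$. This gives (b). Every $\lambda^c$ keeps its color, since $c$ is pinned in the other distinguished groups.

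Only a rule $(c,4;S)$ could now fail. Suppose $y$ still has color $c$, and $y'$ agrees with it on $S$. Then $y'$ did not originally have color 4, and by (a) it is unmixed outside $Q_c$. Either it is pure, or it is mixed in $Q_c$ and had color $c$. In neither case was it recolored, so the rule holds.

Worlds mixed only in $Q_c$ have color $c$ or 4. By connectivity and (1), their color depends only on their state. All other impure worlds have color 4.

For (c), let $u$ be the world obtained by the replacement. Its letter in $Q_c$ is the one at which $c'$ is pinned, which excludes the other pinned color. Changing one member of $Q_c$ in $u$ gives the state of $y$, and hence color $c$. That member lies outside $K_{c4}$, so $u$ does not have color 4. ∎

### A.2 Finding the Groups

A **template** specifies:

- a naming of the colors, a form, and the groups with their alphabets;
- one representative member $r_g$ of each group;
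- which groups are singletons, and which lie inside $K$ (Form I) or are distinguished (Form II);
- a table of colors.

In Form I, the table colors the pure worlds, using all four colors. It also assigns 3 or 4 to each unmixed restriction to $K$, for use on impure worlds with that restriction. In Form II, the table colors the states. There are $L^{O(1)}$ templates.

For each template, start with every $G_g$ as large as permitted: singletons stay singletons, and the other groups satisfy the containments of Form I or of Form II(a). Discard the template if a representative is not a member of its group.

In Form I, call a world **barred** from $c$ if it agrees on $S$ with a pure world of color $c'$, for some rule $(c,c';S)$. A **clash** is one of the following:

1. a pure world barred from its tabulated color;
2. an impure world, with unmixed restriction to $K$, barred from its tabulated color;
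3. a mixed restriction to $K$ with one extension barred from 3 and one barred from 4.

If there is no clash, give each mixed restriction a color in $\{3,4\}$ from which none of its extensions is barred. No violation then involves a pure world. Two impure worlds could violate only a rule $(3,4;S)$, which is impossible because $S\supseteq K$. We obtain a full coloring.

In Form II, a **clash** is any pair of worlds whose tabulated colors violate a rule. If there is no clash, we have a coloring, and we check fullness by listing the states that occur.

Clashes can be found in polynomial time. Enumerate the one or two rules and the pure worlds or states involved. For each requirement that a world be mixed in $g$, enumerate a member $\ell$ and two different letters for $\ell$ and $r_g$. The remaining conditions only prescribe letters or equate them.

The algorithm accepts only when it has obtained a full coloring, so it never accepts wrongly. To prove that it accepts every compatible instance, consider the template of a coloring supplied by Lemma 10. That coloring's layout $G^*$ has no clash and is contained, group by group, in the starting layout. We show how any clash identifies a member that can be deleted while preserving this containment.

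In Form I, a clash requires at most one word to be mixed. In Form II, we can transform the clash so that the same is true.

- For a rule $(c,4;S)$, properties (a) and (b) show that both worlds are unmixed outside $Q_c$. If both are mixed in $Q_c$, copy the letters there from one to the other. This preserves their states and their agreement on $S$.
- For a rule $(c,c';S)$ with $c,c'\ne4$, suppose both worlds are impure. Property (c), which depends only on the table, gives a pure world of color $c$ or $c'$ that agrees with both on $S$. It clashes with one of them.

A clash involving only pure worlds would restrict to a clash in $G^*$. So the clash has one required mixed word, in some group $g$. Choose $\ell\in G_g$ whose letter in that word differs from that of $r_g$. If $\ell$ belonged to $G_g^*$, the word would stay mixed on restriction to $G^*$, and the clash would survive. Hence $\ell\notin G_g^*$, and we delete it from $G_g$.

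Repeat this step, abandoning a template whenever the step cannot be carried out. Each template allows $O(L)$ deletions. For the template of $G^*$, the process ends at a layout that contains $G^*$ and has no clash. All four colors occur there, so the algorithm accepts. ∎
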